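# Byzantine-robust decentralized learning beyond the breakdown point

Claude

*Autonomous unpublished manuscript*

**Abstract.** ClippedGossip brings regular workers to consensus near a stationary point when the Byzantine weight $\delta$ is small compared with the spectral gap $\gamma$. Later work showed that robust averaging breaks down at $\delta=\gamma/2$. We determine the optimal learning error from that point on, up to universal constants, and find a second threshold at exactly $\delta=2\gamma/3$. Consider $L$-smooth objectives with initial gap $r_0$ and heterogeneity $\zeta$, and let the error count both stationarity and disagreement. For $\gamma/2\le\delta<2\gamma/3$, the error floor is $\Theta((Lr_0\zeta)^{2/3})$ on unknown weighted graphs of any size. For $\delta\ge2\gamma/3$, it jumps to $\Theta(Lr_0/\log(2+Lr_0/\zeta^2))$. In the second regime, unlimited communication is no better in the worst case than none, and even identical objectives can require exponentially many stochastic gradients.

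## 1 Introduction

> *"E pluribus unum."*

Workers who train without a server must find a good model, and they must all find the same one. He, Karimireddy and Jaggi (2022) describe the difficulty of doing so under attack by two numbers: the spectral gap $\gamma$ of the regular subgraph, and the largest weight $\delta$ that a regular worker gives to Byzantine neighbors. For $\delta=O(\gamma^2)$, their ClippedGossip algorithm reaches consensus with squared gradient norm $O(\delta\zeta^2/\gamma^2)$. They also exhibit a dumbbell on which averaging is impossible, because an attacker can simulate a second clique.

Their dumbbell leaves the learning problem open. Its cliques hold very different data, whereas workers with similar data can check each other's models. Yet their CIFAR-10 experiment shows cliques with identical data settling on different models under the baseline defenses. How much can be learned together once averaging has broken down?

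We answer this question as follows.

- We prove that for $\delta<2\gamma/3$, the worlds that attackers can simulate are arranged essentially along a line, on every weighted graph. At $\delta=2\gamma/3$ they can branch like a tree.
- We use the line structure to attain error $O((Lr_0\zeta)^{2/3})$, with a constant independent of the graph, its size and the dimension. This is optimal for $\gamma/2\le\delta<2\gamma/3$.
- For $\delta\ge2\gamma/3$, we construct five workers, three of them regular, on which every algorithm has error $\Omega(Lr_0/\log(2+Lr_0/\zeta^2))$. Local SGD without communication matches this bound.

## 2 Related work

With a trusted server, error $O(\zeta^2)$ is attainable for every fixed Byzantine fraction below one half (Allouah et al., 2023). Without a server, El-Mhamdi et al. (2021) show that learning with error $O(\zeta^2)$ is equivalent to a form of averaging agreement.

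The closest work is Gaucher, Dieuleveut and Hendrikx (2025). In our notation, they extend robust gossip to $\delta<\gamma/4$, and to $\delta<\gamma/2$ with a clipping rule that knows who is regular. They also show that averaging can fail at $\delta\ge\gamma/2$. They do not determine the learning error in that range. The lower bounds of Peng et al. (2026) concern a class of aggregators and are quadratic in the heterogeneity. Ahn et al. (2022) study how far two runs of a convex optimizer can drift apart. Their runs do not communicate, and Theorem 3(b) uses their idea of slowing SGD down.

Our lower bounds use the covering argument of Fischer, Lynch and Merritt (1986), which also underlies the dumbbell of He et al. Lemma 2 combines hypercube lifts (Arzhantseva et al., 2012) with the Markov type argument for graphs of large girth (Ball, 1992; Linial et al., 2002). It is a robust form of the fact that convex sets have no dimension-free Lipschitz selection (Przesławski and Yost, 1989). Lemma 3 uses the hyperbolic kernel of Faraut and Harzallah (1974) and the smoothing of Lasry and Lions (1986). The last step of Theorem 1 is a known property of claw-free, net-free graphs (Shepherd, 1991), which we reprove. Algorithm 1 uses min-wise sampling (Broder, 1997) and shifted breadth-first layers (Baker, 1994).

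## 3 Setup

### 3.1 Decentralized threat model

At most $n$ workers, with distinct names in $[n]$, communicate synchronously on an undirected graph. Let $\mathcal V_R$ be the regular workers. Each knows its neighbors' names and its own mixing weights, but need not know the graph. Messages carry no signatures. Byzantine workers collude, send arbitrary messages, and know everything except future random draws.

**(A1) Mixing weights.** For regular $i$, the weights $W_{ij}$ sum to one. They are positive on $i$ and its neighbors and zero elsewhere. They are symmetric between regular workers, and $\delta_i:=\sum_{j\notin\mathcal V_R}W_{ij}\le\delta$.

**(A2) Spectral gap.** The matrix $\widetilde W=(W_{ij})_{i,j\in\mathcal V_R}+\operatorname{diag}(\delta_i)$ satisfies $\|\widetilde Wg\|\le(1-\gamma)\|g\|$ for all $g\perp\mathbf 1$, where $\gamma>0$.

So that weights can be transmitted, we take them from a fixed countable field containing $\gamma$.

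### 3.2 Optimization assumptions

The objective $f:\mathbb R^d\to\mathbb R$ is the average of the regular objectives $f_i$. We write $\operatorname{avg}_i$ for averages over $\mathcal V_R$.

**(A3) Noise and heterogeneity.** Stochastic gradients are unbiased, freshly sampled, and have variance at most $\sigma^2$. For all $x$, $\operatorname{avg}_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**(A4) Smoothness.** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le r_0$.

An algorithm knows all these parameters. Each worker makes at most $T$ gradient queries, communicates for any finite number of rounds, and outputs $x_i$. Private and public coins are allowed. In particular, workers may return a common random iterate, so time-averaged guarantees are included.

With $\bar x=\operatorname{avg}_ix_i$, the error combines the two quantities bounded by He et al.:
$$\mathcal E=\|\nabla f(\bar x)\|^2+L^2\operatorname{avg}_i\|x_i-\bar x\|^2 .$$
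Smoothness gives, for every $y$,
$$\mathcal E\le2\|\nabla f(y)\|^2+2L^2\operatorname{avg}_i\|x_i-y\|^2.\tag{1}$$
Let $\mathcal E_T^\star(n,d)$ be the minimax expected error under (A1)–(A4). The **error floor** is $\mathcal E^\star=\sup_{n,d}\inf_T\mathcal E^\star_T(n,d)$. We put
$$\nu=\max\{\zeta^2,\sigma^2/T\},\qquad\Lambda=\log(2+Lr_0/\nu).$$
All constants in $O,\Omega,\Theta$ are universal.

## 4 Robust Decentralized Consensus

### 4.1 The structure of simulated worlds

A worker sees many sets of real or simulated workers, each of which could be the regular set. The following definition records what they have in common.

**Definition 1.** Let $V$ be a finite set with symmetric weights $w\ge0$. A family of nonempty subsets of $V$ is *admissible* if each member $S$ satisfies:

- **(G1)** $w(u,V\setminus S)\le\delta$ for all $u\in S$.
- **(G2)** $\sum_{\{u,v\}\subseteq S}w(u,v)(g_u-g_v)^2\ge\gamma\sum_{u\in S}(g_u-\bar g)^2$ for all $g\in\mathbb R^S$, where $\bar g$ is the mean of $g$.

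Two members are adjacent if they intersect. The $j$-th *layer* around a member consists of the members at distance $j$ from it in this graph.

Note that (A2) gives (G2) for $\mathcal V_R$, since the left side equals $g^\top(I-\widetilde W)g$.

**Theorem 1.** *If $\delta<2\gamma/3$, no layer of an admissible family contains three pairwise disjoint members.*

The proof is in §A.1.

### 4.2 Lower bounds due to simulated workers

A *cover* of the complete graph $K_n$ is a finite graph whose vertices have names in $[n]$, such that the neighbors of each vertex carry every other name exactly once. Give each vertex $v$ an $L$-smooth function $f_v$ with $f_v(0)-\inf f_v\le r_0$.

Fix equal edge weights on $K_n$. A *scene* is a clique of at most three vertices of the cover such that (A1)–(A2) hold when exactly its names are regular. Given outputs at all vertices, each scene has an error $\mathcal E$, measured with its own average objective.

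**Lemma 1.** *Consider a list of scenes in which $\|\nabla f_u-\nabla f_v\|^2\le\nu/4$ everywhere whenever $u,v$ share a scene. Suppose that every assignment of outputs has average error at least $\varepsilon$ over the list. Then $\mathcal E_T^\star(n,d)\ge\varepsilon/4$.*

*Proof.* Run the algorithm on the whole cover, with exact gradients and one public coin. Some scene has expected error at least $\varepsilon$. Make its workers regular, and let the Byzantine workers simulate the rest of the cover. If $\nu=\zeta^2$, this is a valid instance.

If $\nu=\sigma^2/T$, give every regular worker the scene's average objective $f$. Let the oracle of $v$ return $\nabla f_v+4T\xi(\nabla f-\nabla f_v)$, where $\xi\sim\mathrm{Bernoulli}(1/(4T))$. It is unbiased, with variance at most $T\nu=\sigma^2$. With probability at least $1/4$, all the at most $3T$ variables $\xi$ vanish. Conditionally on this event, the outputs are distributed as in the cover. ∎

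At $\delta=2\gamma/3$, scenes can be indexed by the vertex–edge incidences of any graph covering the Petersen graph (§A.4). The next lemma exploits this branching.

**Lemma 2.** *For every integer $R\ge1$ there are a finite graph $\mathcal H$ covering the Petersen graph, an integer $k=O(R^2)$, and nonempty closed convex sets $C_a\subseteq[0,1]^k$, one per vertex, such that:*

1. *Adjacent vertices have sets at Hausdorff distance at most $1/(2R)$.*
2. *For any points $\omega_a\in C_a$, more than $1/6$ of the edges $aa'$ have $\|\omega_a-\omega_{a'}\|>1/10$.*

## 5 Robust Decentralized Optimization

**Theorem 2.** *Let $0<\nu\le Lr_0$.*

*(a) If $\delta<2\gamma/3$ and $\zeta>0$, then for every $n,d,\sigma$, Algorithm 1 with sufficiently large $T$ has $\mathbb E\,\mathcal E=O((Lr_0\zeta)^{2/3})$.*

*(b) If $\delta\ge\gamma/2$ and $\gamma<1$, then $\mathcal E^\star_T(3,1)=\Omega((Lr_0)^{2/3}\nu^{1/3})$, even for convex objectives.*

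**Theorem 3.** *Let $0<\nu\le Lr_0$.*

*(a) If $\delta\ge2\gamma/3$ and $\gamma<3/4$, then $\mathcal E^\star_T(5,d)=\Omega(Lr_0/\Lambda)$ for some $d=O((Lr_0/\nu)^2\Lambda^3)$ depending only on $Lr_0/\nu$.*

*(b) For every $\delta$, local SGD without communication, stopped at a common random time, has $\mathbb E\,\mathcal E=O(Lr_0/\Lambda+Lr_0/T)$.*

Letting $T\to\infty$ gives the last two rows of Table 1.

**Table 1.** Error floors for $0<\zeta^2\le Lr_0$ and $\gamma<3/4$.

| Reference | Byzantine weight | Error floor |
|---|---|---|
| He et al. (2022) | $\delta=O(\gamma^2)$ | $O(\delta\zeta^2/\gamma^2)$ |
| Gaucher et al. (2025) | $\delta<\gamma/4$, or $\delta<\gamma/2$ with an oracle | at most a network-dependent multiple of $\zeta^2$ |
| Theorem 2 | $\gamma/2\le\delta<2\gamma/3$ | $\Theta((Lr_0\zeta)^{2/3})$ |
| Theorem 3 | $\delta\ge2\gamma/3$ | $\Theta(Lr_0/\log(2+Lr_0/\zeta^2))$ |

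**Identical objectives.** When $\zeta=0$, each worker can find its own point with squared gradient norm $\varepsilon$ in $O(Lr_0\sigma^2/\varepsilon^2+Lr_0/\varepsilon)$ queries. For small $\varepsilon$, Theorem 3 shows that finding a common one requires $T\ge\frac{\sigma^2}{Lr_0}\exp(\Omega(Lr_0/\varepsilon))$.

**The value of a server.** The hard network has an honest majority. A trusted server would therefore reduce its floor to $O(\zeta^2)$.

**Few Byzantine neighbors suffice.** Replace each of the five workers by a clique of size $N\ge3$, and join each pair of cliques by matching equal indices. Metropolis weights give $\delta=2/(N+4)$ and $\gamma=3/(N+4)$. Five workers can simulate this network and output the clique averages, which does not increase $\mathcal E$. The logarithmic floor thus persists when only two of each worker's $N+3$ neighbors are Byzantine.

**The algorithm.** Workers cut the line of Theorem 1 into pieces and use one gradient descent path per piece. Near a cut they output early iterates, so that neighboring pieces meet at the origin.

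Set $m=\lceil(Lr_0/\zeta^2)^{1/3}\rceil$. Let $\mathbb X$ be the ball of radius $10^3m\sqrt{r_0/L}$ about $0$, and let $Z$ be a finite $(\zeta/L)$-net of $\mathbb X$ with nearest-point map $\pi$. A table $G:Z\to\mathbb Q^d$ defines the *descent path*
$$z_0=0,\qquad z_{j+1}=z_j-G(\pi z_j)/L .$$

A *level-$\tau$ view* lists a name, mixing weights, a table, and the messages received in rounds $1,\dots,\tau$. A *group* is a nonempty set $S$ of level-$\tau$ views with distinct names that passes three checks:

- Its weights satisfy (A1)–(A2) when exactly its names are regular.
- For neighbors $u,v\in S$, the last message that $u$ records from $v$'s name is the level-$(\tau-1)$ prefix of $v$.
- With $G_S$ the mean table, $\frac1{|S|}\sum_{u\in S}\|G_u(z)-G_S(z)\|^2\le4\zeta^2$ for all $z\in Z$.

**Algorithm 1** (worker $i$; the integers $H,J,t$ are chosen in §A.3).

1. Estimate $\nabla f_i$ on $Z$, obtaining a table $G_i$.
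2. For $t$ rounds, send the current view to all neighbors. Let $U_i(0)$ consist of the final view.
3. For $s=0,\dots,nJ-1$, send $U_i(s)$. Form $U_i(s+1)$ by adding every received set that consists of at most $n^s$ level-$t$ views.
4. Draw public, independent, uniform $\tau\in[t]$, $s\in\{n,2n,\dots,nJ\}$ and $b\in\{0,\dots,2m-1\}$. Order the countably many groups by public independent uniform priorities.
5. Let $\mathcal F_i$ be the family of groups made of level-$\tau$ prefixes of views in $U_i(s)$. Choose $P_i\in\mathcal F_i$ containing the worker's own level-$\tau$ view. If there is none, output $0$. Let the *root* $S^*$ be the first group within distance $H$ of $P_i$.
6. Write $\operatorname{dist}(S^*,P_i)+b=2mq+a$ with $0\le a<2m$. The *band* consists of the groups whose distance from $S^*$ lies in $(2m(q-1),2m(q+1))$. Let $Q$ be the first group in the connected component of $P_i$ in the band.
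7. Output the point of the descent path of $G_Q$ with index $\max\{0,\min(a,2m-a)-1\}$, projected onto $\mathbb X$.

## 6 Discussion

Learning and averaging break down at different points. Past $\delta=\gamma/2$, the floor is no longer quadratic in $\zeta$, but it is still polynomial. From $\delta=2\gamma/3$ on, communication improves the worst-case floor by at most a constant factor.

The lower bounds are worst cases over networks with given $\delta$ and $\gamma$, and their constants are not optimized. Their $\zeta=0$ versions use worker-dependent noise laws, as (A3) permits. Algorithm 1 is far too expensive to run, and we leave open whether its floor can be attained efficiently.

## Appendix A Analysis

### A.1 Proof of Theorem 1

**Step 1: intersections are large.** Let $A=S\cap S'\neq\emptyset$. Apply (G2) in $S$ to $\mathbf 1_A$, and (G1) to $S'$:
$$\gamma|A|(1-|A|/|S|)\le w(A,S\setminus A)\le\delta|A|.$$
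Hence $|A|>|S|/3$. In particular, *no member meets three pairwise disjoint members.*

**Step 2: triangles do not branch.** *There are no pairwise intersecting members $S_1,S_2,S_3$ with members $P_1,P_2,P_3$ such that $P_i$ meets $S_j$ exactly when $i=j$.*

Suppose there are. Put $A=S_1\cap S_2\cap S_3$, $B_i=S_i\cap P_i$ and $y_i=w(A,B_i)$. Relabel so that $y_1$ is smallest. Write $a=|A|/|S_1|$ and $p=|B_1|/|S_1|$. Both $S_1\cap S_2$ and $S_1\cap S_3$ avoid $B_1$, so Step 1 gives
$$p>1/3,\qquad p-1/3<a\le1-p .$$

The sets $S_1\setminus S_2$ and $B_3$ are disjoint and lie outside $S_2$. By (G1), $w(A,S_1\setminus S_2)\le\delta|A|-y_3$. Likewise $w(A,S_1\setminus S_3)\le\delta|A|-y_2$. The sets $S_1\setminus S_2$ and $S_1\setminus S_3$ cover $S_1\setminus A$, and both contain $B_1$. Therefore
$$w(A,S_1\setminus A)\le2\delta|A|-3y_1 .$$
Also $w(B_1,S_1\setminus B_1)\le\delta|B_1|$, by (G1) for $P_1$.

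Apply (G2) in $S_1$ to $g=\mathbf 1_A-\lambda\mathbf 1_{B_1}$, where $0\le\lambda\le3/2$. Its left side is
$$w(A,S_1\setminus A)+\lambda^2w(B_1,S_1\setminus B_1)+2\lambda y_1\le\delta|S_1|(2a+\lambda^2p).$$
Its right side is $\gamma|S_1|(a+\lambda^2p-(a-\lambda p)^2)$. Since $\delta<2\gamma/3$,
$$\lambda^2p-a<3(a-\lambda p)^2.\tag{2}$$
Each of the following cases contradicts (2).

- If $a\le p$, take $\lambda=1$ and use $0\le p-a<1/3$.
- If $p<a\le3p/2$, take $\lambda=a/p$. The left side is positive and the right side is zero.
- If $a>3p/2$, take $\lambda=3/2$. Since $p>1/3$ and $a<2/3$, the left side exceeds $1/12$ and the right side is below $1/12$.

**Step 3: layers.** Let $j$ be the first layer around $S_0$ containing pairwise disjoint $P_1,P_2,P_3$. Step 1 gives $j\ge2$. Choose $S_i$ in layer $j-1$ meeting $P_i$, and $Q_i$ in layer $j-2$ meeting $S_i$. Each $Q_i$ misses $P_1,P_2,P_3$. By Step 1, $S_i$ therefore meets only $P_i$ among them.

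By minimality of $j$, we may assume $S_1$ meets $S_2$. Now $S_1$ meets $P_1,S_2,Q_1$, so Step 1 forces $Q_1$ to meet $S_2$. By Step 2 for the triangle $S_1,S_2,Q_1$, every member meeting $Q_1$ must meet $S_1$ or $S_2$.

If $j\ge3$, a neighbor of $Q_1$ in layer $j-3$ contradicts this. If $j=2$, then $Q_1=S_0$ meets $S_3$, so $S_3$ meets, say, $S_1$. Then $S_1$ meets $P_1,S_2,S_3$, which forces $S_2$ to meet $S_3$. The triangle $S_1,S_2,S_3$ contradicts Step 2. ∎

### A.2 Lemmas

**Proof of Lemma 2.** Given a cubic graph and an edge coloring $\chi$ with $k$ colors, its *lift* has vertices $(v,\theta)$ with $\theta\in\{0,1\}^k$. Crossing an edge $e$ flips coordinate $\chi(e)$ of $\theta$. The lift covers the graph. If $\chi$ is injective, the girth at least doubles, since a cycle in the lift projects to a closed non-backtracking walk using each edge an even number of times.

Put $\ell=400R^2$. Repeated lifting gives a cover of the Petersen graph with girth above $2\ell$. Color its edges independently and uniformly with $k=16^{96}\ell$ colors. Call an edge of a path a *repeat* if its color occurs earlier on the path.

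A path of length $\ell$ has more than $\ell/96$ repeats with probability at most $2^\ell(\ell/k)^{\ell/96}=8^{-\ell}$. It shares an edge with fewer than $\ell^22^\ell$ other such paths. Since $e\,8^{-\ell}\ell^22^\ell\le1$, the Lovász local lemma gives a coloring in which no path of length $\ell$ has more than $\ell/96$ repeats. The same then holds for shorter paths.

Let $\mathcal H$ be the lift by this coloring, and let $\theta_a$ be the label of vertex $a$. Counting colors that occur once on a shortest path gives
$$\|\theta_a-\theta_{a'}\|^2\ge\operatorname{dist}(a,a')-\ell/48\qquad\text{if }\operatorname{dist}(a,a')\le\ell.\tag{3}$$

Define $C_a=\{u\in[0,1]^k:\|u-\theta_a\|\le R\}$. If $u\in C_a$ and $a'$ is adjacent to $a$, then $\|u-\theta_{a'}\|^2\le R^2+1$. Moving $u$ toward $\theta_{a'}$ by at most $1/(2R)$ puts it in $C_{a'}$. This proves claim 1.

For claim 2, call $aa'$ *short* if $\|\omega_a-\omega_{a'}\|\le1/10$, and suppose at least $5/6$ of the edges are short. Start a walk $X_j$ at a uniform vertex. At each step it crosses each incident short edge with probability $1/6$, and otherwise stays. Its transition matrix is symmetric with spectrum in $[0,1]$, so every $X_j$ is uniform.

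During the first $\ell$ steps, the girth ensures that at most one incident edge leads toward $X_0$ and all others lead away. The average short degree is at least $5/2$. Thus the expected distance from $X_0$ grows by at least $(5/2-2)/6=1/12$ per step, and (3) gives
$$\mathbb E\|\theta_{X_\ell}-\theta_{X_0}\|^2\ge\ell/16 .$$
On the other hand, diagonalizing the transition matrix and using $1-\lambda^\ell\le\ell(1-\lambda)$ gives
$$\mathbb E\|\omega_{X_\ell}-\omega_{X_0}\|^2\le\ell\,\mathbb E\|\omega_{X_1}-\omega_{X_0}\|^2\le\ell/100 .$$
The triangle inequality in $L^2$ yields $\sqrt\ell/4\le\sqrt\ell/10+2R=\sqrt\ell/5$, a contradiction. ∎

The next lemma turns the choice of a point in a convex set into the search for a stationary point. The initial gap is only logarithmic, because the cube has logarithmic diameter in hyperbolic space. Fix $\alpha=10^{-5}$ and $\kappa=\alpha^2$.

**Lemma 3.** *Let $A=\log(2+k)$. For some $d=O(kA^3)$, each nonempty closed convex $C\subseteq[0,1]^k$ has a function $f_C:\mathbb R^d\to[0,\infty)$ such that:*

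1. *$f_C$ is $2$-smooth and $f_C(0)\le A$.*
2. *For all $x$, $\|\nabla f_C(x)-\nabla f_{C'}(x)\|^2$ is at most the Hausdorff distance between $C$ and $C'$.*
3. *Each pair $(C,x)$ with $\|\nabla f_C(x)\|\le\kappa$ can be assigned a point $\omega(C,x)\in C$. Two such pairs with $\|x-x'\|\le\kappa$ satisfy $\|\omega(C,x)-\omega(C',x')\|\le1/10$.*

*Proof.* **Geometry.** Use the upper half-space model $\mathbb R^k\times(0,\infty)$ of hyperbolic space, with distance $\mathsf d$. For $p=(u,s)$ and $q=(u',s')$, let
$$\psi(p,q)=\log\cosh\mathsf d(p,q)=\log\frac{\|u-u'\|^2+s^2+s'^2}{2ss'} .$$
Then $\psi\le\min(\mathsf d,\mathsf d^2/2)$. Along a unit-speed geodesic $p_t$, the hyperbolic Pythagorean theorem gives
$$\psi(p_t,q)=\text{const}+\log\cosh(t-t_q),\qquad|t-t_q|\le\mathsf d(p_t,q),\tag{4}$$
where $p_{t_q}$ is the foot of the perpendicular from $q$. Define
$$\phi_C(p)=\min_{v\in C}\psi(p,(v,1))=\log\frac{N(p)}{2s},\qquad N(p)=\operatorname{dist}(u,C)^2+s^2+1 .$$
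This function has a locally Lipschitz gradient. Along geodesics,
$$|\phi_C'|\le1,\qquad-6\le\phi_C''\le1\quad\text{almost everywhere}.\tag{5}$$
The first bound and the upper bound on $\phi_C''$ follow from (4) by taking minima.

For the lower bound, the geodesic equations are $\ddot u=2\dot u\dot s/s$ and $\ddot s=(\dot s^2-\|\dot u\|^2)/s$. Hence $\dot p$ and $\ddot p$ both have Euclidean norm $s\le\sqrt N$, and $(-\log s)''\ge0$. The function $N$ is convex in Euclidean coordinates, with $\|\nabla N\|\le2\sqrt N$. Thus $|N'|\le2N$ and $N''\ge-2N$, so $(\log N)''\ge-6$.

**Embedding.** Let $\mathbb B$ be the closed hyperbolic ball of radius $A$ about $o=(0,1)$. It is geodesically convex and contains $[0,1]^k\times\{1\}$. It lies in a Euclidean box of side $e^{O(A)}$ on which $s\ge e^{-A}$. It therefore has a $\kappa$-net $\mathcal P\ni o$ with $\log|\mathcal P|=O(kA)$.

The kernel $e^{-t(\|u-u'\|^2+s^2+s'^2)}$ is positive semidefinite, and $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$. So $\psi$ is conditionally negative definite. By Schoenberg's theorem, it is a squared Euclidean distance on $\mathcal P$. Since $\psi\le2A$ there, the Johnson–Lindenstrauss lemma gives $h:\mathcal P\to\mathbb R^d$, with $d=O(kA^3)$ and $h(o)=0$, such that
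$$\big|\|h(p)-h(q)\|^2-\psi(p,q)\big|\le\kappa.\tag{6}$$

**The function.** For a probability measure $\mu$ on $\mathcal P$, let $\bar h=\mathbb E_\mu h$. Define
$$f_C(x)=\min_\mu\Big\{\|x-\bar h\|^2+\tfrac12\mathbb E_\mu\|h-\bar h\|^2+\tfrac1{48}\mathbb E_\mu\phi_C\Big\}.$$
It is nonnegative, and the point mass at $o$ gives $f_C(0)\le A$. Expanding the squares,
$$f_C(x)=\min_y\big\{\tfrac12\|2x-y\|^2+\Gamma_C(y)\big\}-\|x\|^2,\qquad\Gamma_C(y)=\min_{\mu:\bar h=y}\mathbb E_\mu\big[\tfrac12\|h\|^2+\tfrac1{48}\phi_C\big].$$
The function $\Gamma_C$ is closed and convex, so the optimal $\bar h$ is $\operatorname{prox}_{\Gamma_C}(2x)$ and $\nabla f_C(x)=2(x-\bar h)$. Since $2\operatorname{prox}-I$ is nonexpansive, claim 1 follows.

If $C,C'$ are at Hausdorff distance $\rho$, then $|\phi_C-\phi_{C'}|\le\rho$, because $\mathsf d((v,1),(v',1))\le\|v-v'\|$. So $|\Gamma_C-\Gamma_{C'}|\le\rho/48$ on their common domain. Strong convexity puts the two proximal points at squared distance at most $\rho/24$. This proves claim 2.

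**An optimality condition.** Suppose $g=\nabla f_C(x)$ has norm at most $\kappa$, and fix an optimal $\mu$. By first-order optimality on the simplex, every point in its support minimizes
$$p\mapsto\tfrac12\mathbb E_{q\sim\mu}\|h(p)-h(q)\|^2+\tfrac1{48}\phi_C(p)-\langle g,h(p)\rangle$$
over $\mathcal P$. Put $\Phi(p)=\frac12\mathbb E_{q\sim\mu}\psi(p,q)+\frac1{48}\phi_C(p)$. Along geodesics, $|\Phi'|\le1$ and $\Phi''\le1$.

Take a geodesic from a support point $p_0$ that stays in $\mathbb B$ for time $\alpha$. Compare $p_0$ with a net point within $\kappa$ of $p_\alpha$. The rounding, the error in (6), and the term containing $g$ each cost at most $\kappa$. Thus $\Phi(p_\alpha)-\Phi(p_0)\ge-3\kappa$, which implies
$$\Phi'(0)\ge-4\alpha.\tag{7}$$

**The support is small.** Let $D$ be the diameter of the support. If $D\ge\alpha$, join a diametral pair by a geodesic on $[0,D]$. Applying (7) at both ends gives $\Phi'(D)-\Phi'(0)\le8\alpha$.

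By (4), every support point $q$ has $t_q\in[0,D]$. Therefore
$$\tanh t_q+\tanh(D-t_q)\ge\tanh D\ge\tfrac34\min(1,D).$$
Together with (5), this gives $\Phi'(D)-\Phi'(0)\ge(\frac38-\frac18)\min(1,D)$. Hence $D\le32\alpha$ in all cases.

**The support is close to $C$.** Fix a support point $p=(u,s)$, and let $\omega=\omega(C,x)$ be the projection of $u$ onto $C$. Put $\lambda=\mathsf d(p,(\omega,1))$. If $\lambda\ge\alpha$, apply (7) to the geodesic toward $(\omega,1)$:
$$-4\alpha\le\Phi'(0)\le\tfrac12D-\tfrac1{48}\tanh\lambda .$$
So $\lambda\le0.01$ in all cases. Moreover, $\|x-h(p)\|\le\kappa/2+\sqrt{D^2/2+\kappa}\le23\alpha$.

For two pairs as in claim 3, it follows that $\|h(p)-h(p')\|\le47\alpha$. By (6), $\mathsf d(p,p')\le10^{-3}$. Thus $(\omega,1)$ and $(\omega',1)$ are at hyperbolic distance at most $0.021$, and $\|\omega-\omega'\|\le2\sinh(0.021/2)<1/10$. ∎

### A.3 Proof of Theorem 2

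**(a)** The Byzantine workers finish sending before step 4. We fix their messages and exclude four unlikely events.

*Inaccurate tables.* For large $T$, with probability arbitrarily close to one, all regular tables are accurate to within $\zeta$. The regular level-$\tau$ views then form a group $S_0$, and $\|G_{S_0}-\nabla f\|\le\zeta$ on $Z$.

*Ambiguous prefixes.* Let $U(s)=\bigcup_{i\in\mathcal V_R}U_i(s)$, and let $\mathcal F(s)$ be the family of groups made from its level-$\tau$ prefixes. We have $|U_i(s)|\le n^s$. Since the regular subgraph is connected,
$$S_0\in\mathcal F(s-n)\subseteq\mathcal F_i\subseteq\mathcal F(s).\tag{8}$$
The number of distinct level-$\tau$ prefixes of $U(nJ)$ is nondecreasing in $\tau$ and at most $n^{nJ+1}$. So, except with probability $n^{nJ+1}/t$, each is determined by its level-$(\tau-1)$ prefix.

In that case $\mathcal F(nJ)$ is admissible. To see this, give two views their recorded mixing weight if they share a group, and weight zero otherwise. Then (G2) holds by definition. A view $u$ has at most one neighbor of each name, because its last message from that name determines the neighbor. If $u\in S$, its neighbors outside $S$ therefore have distinct names absent from $S$. This gives (G1). All subfamilies are admissible too.

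*Different local families.* Groups are connected sets of at most $n$ views in a graph of degree below $n$. So the number of groups meeting a given group is bounded in terms of $n$. By Theorem 1, all groups in a layer meet one of at most two groups. Hence each layer has at most $M=M(n)$ members.

Let $H'=H+20m$. The ball of radius $H'$ about $S_0$ in $\mathcal F(s)$ increases with $s$ and has at most $M(H'+1)$ members. Except with probability $M(H'+1)/J$, it is the same in $\mathcal F(s-n)$ and $\mathcal F(s)$. By (8), it is then the same in every $\mathcal F_i$.

*Different roots.* Each $P_i$ meets $S_0$. So its ball of radius $H$ lies between the balls of radii $H-1$ and $H+1$ about $S_0$. These differ by at most $2M$ groups. If they differ at all, the smaller has at least $H$ groups. Thus all workers choose the same root, except with probability $2M/H$.

Choose $H$, then $J$, then $t$ sufficiently large. All outputs lie in $\mathbb X$, so $\mathcal E$ is bounded in terms of $L,r_0,\zeta$. The four events then contribute at most $\zeta^2$ to $\mathbb E\,\mathcal E$. Assume that none occurs, and condition on everything except $b$.

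*All outputs lie on one path.* A shortest path within a band has at most four groups in each layer around the root, since any five would include three pairwise disjoint ones. A band has fewer than $4m$ layers, so its components have diameter at most $16m$. The components used by the workers, and the shortest paths to them from the root, therefore lie in the common ball of radius $H'$.

Apply steps 6–7 to $S_0$, obtaining $q,a$, a group $Q$ with path $(z_l)$, and an index $j$. Worker $i$ has an index $j_i$ with $|j_i-j|\le1$. If $j_i=0$, it outputs $z_0$. Otherwise its residue lies in $[2,2m-2]$, so it has the same $q$, the same component and the same $Q$. In both cases its output, before projection, is $z_{j_i}$.

*That path descends on $f$.* Let $S,S'$ be intersecting groups. By Step 1 of §A.1, their intersection contains more than a third of each. Its mean table is therefore within $\sqrt{12}\,\zeta$ of both $G_S$ and $G_{S'}$, so $\|G_S-G_{S'}\|\le7\zeta$ on $Z$. Since $Q$ is within distance $16m$ of $S_0$,
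$$\|G_Q(\pi z)-\nabla f(z)\|\le\beta:=114m\zeta\qquad\text{for }z\in\mathbb X .$$
While $z_l\in\mathbb X$, smoothness gives $f(z_{l+1})\le f(z_l)-(\|\nabla f(z_l)\|^2-\beta^2)/(2L)$. Summing up to any such index $l<m$ yields
$$\sum_{l'\le l}\|\nabla f(z_{l'})\|^2\le2Lr_0+m\beta^2 .\tag{9}$$
As $m^3\zeta^2\le8Lr_0$, each of these steps has length below $10^3\sqrt{r_0/L}$. By induction, $z_0,\dots,z_m\in\mathbb X$, so the projection has no effect and (9) holds with $l=m-1$.

Applying (1) at $z_j$ gives
$$\mathcal E=O\big(\|\nabla f(z_j)\|^2+\|\nabla f(z_{\max(j-1,0)})\|^2+\beta^2\big).$$
As $b$ ranges over its $2m$ values, $q$ takes at most two values, so at most two paths occur. Each index $j$ occurs at most three times. By (9), the average error is $O(Lr_0/m+m^2\zeta^2)=O((Lr_0\zeta)^{2/3})$.

**(b)** Give $K_3$ edge weights $\gamma/2$. With one Byzantine worker, the Byzantine weight is $\gamma/2$ and the gap is $\gamma$. Let $m=\lceil(Lr_0/\nu)^{1/3}\rceil$. Cover $K_3$ by a cycle of length $6m$, whose edges are the scenes.

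Let $\theta$ go from $1$ to $-1$ and back around the cycle, in steps of $2/(3m)$. Assign the $1$-smooth convex functions
$$f_\theta(x)=\theta x+\tfrac12\operatorname{dist}(x,[-m,m])^2,$$
whose initial gaps are at most $2m$.

Suppose some outputs have average error below $1/24$, with $L=1$. At least $m$ scenes have mean slope at least $1/2$. One of them has error below $1/4$, and hence mean output below $-m$. Symmetrically, some scene has mean output above $m$. The outputs therefore have total variation at least $4m$ around the cycle. By Jensen's inequality, the consensus term averages at least $\frac14(2/3)^2=1/9$, a contradiction.

Now rescale to $L\lambda^2f_\theta(x/\lambda)$, where $2mL\lambda^2=r_0$. Errors and squared gradients are multiplied by $Lr_0/(2m)$. Adjacent gradients then differ in squared norm by $2Lr_0/(9m^3)\le\nu/4$. Lemma 1 gives $\mathcal E_T^\star(3,1)\ge Lr_0/(192m)$. ∎

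### A.4 Proof of Theorem 3

**(a)** Give $K_5$ edge weights $\gamma/3$. With two Byzantine workers, the Byzantine weight is $2\gamma/3$ and the gap is $\gamma$. Apply Lemmas 2 and 3 with $R=\lceil\max\{8/\kappa^2,Lr_0/\nu\}\rceil$. Then $A=O(\Lambda)$ and $d=O((Lr_0/\nu)^2\Lambda^3)$.

*The cover.* The vertices of the Petersen graph are the two-element subsets of $[5]$, with disjoint subsets adjacent. Each vertex $a$ of $\mathcal H$ thus carries a pair of names. Place two adjacent workers with those names at $a$, both with objective $f_{C_a}$.

On each edge $e=aa'$, place one worker whose name is missing from both pairs. Give it the objective of either endpoint, and join it to the four workers at $a$ and $a'$. Every worker now has exactly one neighbor of each other name, so this is a cover of $K_5$. For each incidence $(a,e)$, the two workers at $a$ and the worker on $e$ form a scene. Within a scene, gradients differ by at most $(2R)^{-1/2}\le\kappa/4$.

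*Many scenes have large error.* Fix any outputs. Call a scene *good* if its error, with $L=2$, is at most $(\kappa/4)^2$. Each output in a good scene is within $\kappa/4$ of the scene's mean. Let $x_a$ be the output of one fixed worker at $a$. If $(a,e)$ is good, then
$$\|\nabla f_{C_a}(x_a)\|\le\kappa/4+2\cdot\kappa/4+\kappa/4=\kappa .$$
Set $\omega_a=\omega(C_a,x_a)$ when this is defined, and choose any $\omega_a\in C_a$ otherwise.

If both scenes of an edge $aa'$ are good, their shared worker gives $\|x_a-x_{a'}\|\le\kappa$. Lemma 3 then gives $\|\omega_a-\omega_{a'}\|\le1/10$. By Lemma 2, this fails on more than $1/6$ of the edges. So more than $1/12$ of the scenes are not good, and the average error is at least $\kappa^2/192$.

*Scaling.* Replace each $f_C$ by $\frac12L\lambda^2f_C(x/\lambda)$, where $\frac12L\lambda^2A=r_0$. These functions are $L$-smooth, with initial gap at most $r_0$. Errors and squared gradients are multiplied by $Lr_0/(2A)$. Within a scene, squared gradient differences are at most $Lr_0/(4AR)\le\nu/4$. Lemma 1 gives $\mathcal E_T^\star(5,d)=\Omega(Lr_0/A)=\Omega(Lr_0/\Lambda)$.

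**(b)** If $Lr_0/\nu\le e^5$, output $0$, which has error at most $2Lr_0$. Otherwise let $K=\min\{T,\frac15\log(Lr_0/\nu)\}$ and $a=K/T\le1$. Every worker runs SGD from $0$ with step size $a/L$.

Let $y^t$ be gradient descent on $f$ with the same start and step size. The descent lemma gives $\frac1T\sum_{t<T}\|\nabla f(y^t)\|^2\le2Lr_0/K$. Put $D_t=L^2\operatorname{avg}_i\mathbb E\|x_i^t-y^t\|^2$. Smoothness, Young's inequality, and (A3) at $y^t$ give
$$D_{t+1}\le(1+a)^3D_t+(1+1/a)a^2\zeta^2+a^2\sigma^2 .$$
Since $\nu\le e^{-5K}Lr_0$, for $t\le T$ we obtain
$$D_t\le e^{3K}(2K+K^2)\nu\le2e^{4K}\nu\le2Lr_0/K .$$
By (1), a common uniform iterate $t<T$ has expected error at most $8Lr_0/K=O(Lr_0/\Lambda+Lr_0/T)$. ∎
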